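# Ordering Cones for Which Pareto Minima Are Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functions with closed level sets, defined on a compact space and with values in a Banach space ordered by a closed, convex, and pointed cone $C\neq\{0\}$. We determine the cones for which every Pareto minimum is a limit of Pareto minima along every uniformly convergent sequence of such functions. For cones with nonempty interior in a reflexive space, this happens exactly when $C$ has a bounded base, and this criterion fails in every nonreflexive space. For the epigraph of the norm of a separable space, it happens exactly when the norm is not octahedral. For cones with nonempty interior in a separable space, it is equivalent to the generic continuity of all functions with closed level sets on Baire spaces.

**Key Words.** Vector optimization, cone semicontinuity, stability of minima, reflexivity, octahedral norms.

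## 1. Introduction

Oppezzi and Rossi (Ref. 1) work with two notions of semicontinuity. Corley's notion (Ref. 2), which asks only that level sets be closed, gives the existence of Pareto minima. A stronger notion is used to prove that limits of minimum points are weak minimum points, and Remark 4.3 of Ref. 1 shows that Corley's notion does not suffice for this. We ask about the opposite direction. *Under Corley's semicontinuity and compactness alone, is every minimum of a uniform limit approached by minima of the approximating functions?* The answer depends on the cone, and we call the cone stable when the answer is always positive.

The theorems of this kind known to us rely on compactness conditions in the image space (Ref. 3), on convexity (Refs. 4–6), or on a restriction to special minima such as the strict ones (Ref. 7). The recent stability results of Ref. 8 concern weak minima of cone sequentially compact sets. We impose none of these conditions. As far as we know, the stable cones have not been studied before.

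In Section 3, we prove that a nontrivial cone is stable iff it is generating and satisfies a nonmonotone form of the Daniell property. Sufficiency is proved for a convergence more general than the uniform one. Section 4 treats cones with nonempty interior. In separable spaces, we describe stability by a finite covering property of the base and by generic continuity. We then show that a bounded base guarantees stability precisely in reflexive spaces, and that a centrally symmetric bounded base does so precisely in spaces not containing $l_1$.

The last statement uses a renorming theorem of Kadets, Shepelska, and Werner (Ref. 9), which follows the work of Godefroy on octahedral norms (Ref. 10). A closely related $l_1$ obstruction appears in the study of horofunction compactifications (Ref. 11). Examples show the role of the interior and of separability.

## 2. Preliminaries

In what follows, $X$ is a nonempty topological space, $Y$ is a real Banach space, and $C\neq\{0\}$ is a closed, convex, and pointed cone in $Y$, with positive polar $C^*$. We write $y\le y'$ iff $y'-y\in C$, and we set
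$$S_C:=\{u\in C:\|u\|=1\}.$$
The cone is generating iff $C-C=Y$, which is the case when $\operatorname{int}C\ne\emptyset$. A bounded base of $C$ is a set
$$B=\{u\in C:\langle p,u\rangle=1\},\quad\text{where } p\in Y^* \text{ and } \inf_{u\in S_C}\langle p,u\rangle>0.$$
For $A\subset Y$, we put $\min_C A:=\{b\in A: A\cap(b-C)=\{b\}\}$.

**Definition 2.1.** See Ref. 2. A function $f:X\to Y$ is $C$-lower semicontinuous iff all its level sets $f^{-1}(y-C)$, $y\in Y$, are closed.

We call $f$ coercive iff its level sets are compact. A sequence $(f_n)$ is equicoercive iff, for each $y\in Y$, the sets $f_n^{-1}(y-C)$ lie in a common compact set.

**Definition 2.2.** The cone $C$ is stable iff the following holds whenever $X$ is compact, $f_n,f:X\to Y$ are $C$-lower semicontinuous, and $f_n\to f$ uniformly:
$$\text{every } b\in\min\nolimits_C f(X) \text{ is the limit of a sequence } b_n\in\min\nolimits_C f_n(X). \tag{1}$$

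**Definition 2.3.** A sequence $(u_n)$ in $C$ is inf-null iff each of its subsequences has greatest lower bound $0$, that is,
$$a\le u_n \text{ for infinitely many } n\quad\Longrightarrow\quad a\le0.$$
The cone $C$ satisfies condition (N) iff every inf-null sequence converges to $0$ in norm.

**Remark 2.1.**

(i) Restricted to decreasing sequences, (N) is the sequential Daniell property.

(ii) Every weakly null sequence in $C$ is inf-null, since $C$ is weakly closed.

(iii) Subsequences of an inf-null sequence are inf-null, and so are its products with bounded sequences of nonnegative scalars. Hence (N) fails iff $S_C$ contains an inf-null sequence. Here $S_C$ may be replaced by any bounded base.

The next two lemmas are standard.

**Lemma 2.1.** If $C$ is generating and $z_n\to0$, there exist $e\in C$ and a subsequence such that $z_{n_k}\le e/k$ for every $k$.

**Proof.** By the Krein–Šmulian theorem (see Ref. 12), there is $M>0$ such that every $z\in Y$ is majorized by some $c\in C$ with $\|c\|\le M\|z\|$. Choose $n_k$ with $\|z_{n_k}\|\le 2^{-k}/k$, take corresponding elements $c_k$, and set $e=\sum_k kc_k$. Then $kz_{n_k}\le kc_k\le e$. □

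**Lemma 2.2.** See Ref. 2. If $f$ is $C$-lower semicontinuous and coercive, then for every $x\in X$ there exists $b\in\min_C f(X)$ with $b\le f(x)$.

**Proof.** The level sets at the elements of a chain in $f(X)\cap(f(x)-C)$ are nested nonempty closed subsets of a compact set. The value of $f$ at a common point is a lower bound of the chain, so Zorn's lemma applies. □

## 3. Stable Cones and Convergence of Minima

**Definition 3.1.** A sequence of functions $f_n:X\to Y$ level converges to $f$ iff:

(L1) for every $x\in X$, there exist $x_n\in X$ and $b_n\to f(x)$ such that $f_n(x_n)\le b_n$;

(L2) if $n_1<n_2<\cdots$ and $(f_{n_k}(x_k))$ has an upper bound, then $(x_k)$ has a cluster point $\bar x$ such that, for every $y\in Y$,
$$f_{n_k}(x_k)\le y \text{ for all large } k\quad\Longrightarrow\quad f(\bar x)\le y.$$

**Lemma 3.1.** Let $C$ be generating, let $f$ be $C$-lower semicontinuous, and let $(f_n)$ be equicoercive. If $f_n\to f$ uniformly on compact sets, then $(f_n)$ level converges to $f$.

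**Proof.** For (L1), take $x_n=x$ and $b_n=f_n(x)$. In (L2), the points $x_k$ lie in a compact set, so $f(x_k)-f_{n_k}(x_k)\to0$. By Lemma 2.1, after passing to a subsequence, there is $e\in C$ with
$$f(x_k)\le f_{n_k}(x_k)+e/k.$$
Let $\bar x$ be a cluster point of this subsequence, and suppose that $f_{n_k}(x_k)\le y$ for large $k$. For each $m$, the closed set $f^{-1}(y+e/m-C)$ contains $x_k$ for large $k$, so it contains $\bar x$. Letting $m\to\infty$ gives $f(\bar x)\le y$. □

**Theorem 3.1.** Let $C$ be generating and satisfy (N). Let $(f_n)$ level converge to $f$ and let $b\in\min_C f(X)$.

(i) If $f_n(x_n)\le b_n$ and $b_n\to b$, then $f_n(x_n)\to b$, and every open set containing $f^{-1}(b)$ contains $x_n$ for all large $n$.

(ii) If each $f_n$ is $C$-lower semicontinuous and coercive, there is a sequence $(x_n)$ as in (i) with $f_n(x_n)\in\min_C f_n(X)$. In particular, (1) holds.

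**Proof.** (i) It suffices to extract, from any given subsequence, a further subsequence which has a cluster point in $f^{-1}(b)$ and along which the values converge to $b$. By Lemma 2.1, we can extract it so that $b_{n_k}\le b+e/k$, with $e\in C$. Then
$$u_k:=b+e/k-f_{n_k}(x_{n_k})\in C.$$

Suppose that $a\le u_k$ for all $k$ in an infinite set $J$. For every $m$ and every $k\in J$ with $k\ge m$,
$$f_{n_k}(x_{n_k})\le b+e/m,\qquad f_{n_k}(x_{n_k})\le b-a+e/m.$$
We apply (L2) along $J$ and let $m\to\infty$. This gives a cluster point $\bar x$ with
$$f(\bar x)\le b,\qquad f(\bar x)\le b-a.$$
Since $b$ is a minimum, the first inequality gives $f(\bar x)=b$, and then the second gives $a\le0$.

Thus $(u_k)$ is inf-null. By (N), $u_k\to0$, so $f_{n_k}(x_{n_k})\to b$. The choice $a=0$ provides the required cluster point.

(ii) By (L1), there are $x_n'\in X$ and $b_n\to b$ with $f_n(x_n')\le b_n$. Lemma 2.2 gives minimum points $x_n$ of $f_n$ with $f_n(x_n)\le f_n(x_n')$. □

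**Remark 3.1.**

(i) A uniform version of the coerciveness condition of Ref. 1 implies equicoerciveness. Let $K\subset C^*$ be nonempty and bounded, and suppose that, for each $\lambda\in\mathbb R$, the sets
$$\{x\in X:\langle p,f_n(x)\rangle\le\lambda,\ \forall p\in K\}$$
lie in a common compact set. For $\lambda=\sup_{p\in K}\langle p,y\rangle$, they contain the sets $f_n^{-1}(y-C)$.

(ii) For a constant sequence, the convergence of values in Theorem 3.1(i) expresses the strict minimality of $b$. The passage from strict minimality and domination to (1) follows Bednarczuk (Ref. 7). The new point is that (N) makes strictness automatic.

(iii) The minimal sets need not be relatively compact. Let $C=\{(t,v)\in\mathbb R\times l_2:\|v\|\le t\}$, which is stable by Theorem 4.2 below, and let $X$ be the unit ball of $l_2$ with the weak topology. The function $f(x)=(0,x)$ is $C$-lower semicontinuous, and all its values are minima.

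**Theorem 3.2.** The cone $C$ is stable iff it is generating and satisfies (N). If $C$ is not stable, then (1) fails on the space
$$X_o=\{0\}\cup\{1/k:k\ge1\}\subset\mathbb R$$
for bounded $C$-lower semicontinuous functions $f$ and $f_n(x)=f(x)-xz/n$, with a fixed $z\in Y$.

**Proof.** Sufficiency follows from Lemma 3.1 and Theorem 3.1.

For necessity, we shall choose $u_k\in S_C$ and $z\in Y$ with $\|z\|=1/2$. For $\tau\in[0,1]$, define
$$g_\tau(0)=0,\qquad g_\tau(1/k)=-u_k+s_k(\tau)z,\qquad s_k(\tau)=1/k^2-\tau/k,$$
and put $f=g_0$, $f_n=g_{1/n}$. Since $f_n(1/n)=-u_n$, the value $0$ is not a minimum of $f_n(X_o)$. All other values of $f_n$ have norm at least $1/2$. It is therefore enough to arrange that every $g_\tau$ is $C$-lower semicontinuous and that
$$z/k^2\not\le u_k,\quad\forall k, \tag{2}$$
because (2) gives $0\in\min_C f(X_o)$. Note that a subset of $X_o$ is closed if it is finite or contains $0$.

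Suppose first that $C$ is not generating. Take $(u_k)$ constant and $z\notin C-C$, so that (2) holds. If $g_\tau(1/k)$ and $g_\tau(1/j)$ have a common upper bound, their difference lies in the subspace $C-C$. This forces $s_k(\tau)=s_j(\tau)$. As $s_k(\tau)$ is quadratic in $1/k$, every level set has at most three points.

Suppose now that (N) fails. Take $z\in C$ and an inf-null sequence $(u_k)$ in $S_C$. For each $j$, the inequality $z/j^2\le u_k$ holds for only finitely many $k$. Hence (2) holds after passing to a subsequence. If $g_\tau^{-1}(y-C)$ is infinite and $\varepsilon>0$, then $s_k(\tau)\to0$ gives
$$-y-\varepsilon z\le u_k\quad\text{for infinitely many } k.$$
Thus $y+\varepsilon z\ge0$ for every $\varepsilon>0$. It follows that $y\ge0$, so the level set contains $0$. □

**Remark 3.2.**

(i) The positive cone of an infinite-dimensional Banach lattice is never stable. Such a lattice contains a disjoint sequence of positive unit vectors, and any disjoint positive sequence is inf-null. This applies to the cone of $l_2$ used in Remark 3.1 of Ref. 1.

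(ii) Instability can occur for linear problems, with a cone having both interior points and a bounded base. Let
$$C=\{(t,v)\in\mathbb R\times l_1:\|v\|_1\le t\},\qquad X=\{x\in l_1: x\ge0,\ \|x\|_1\le1\}.$$
With coordinatewise convergence, $X$ is compact. Define
$$f(x)=\Big(-\sum_k(1-1/k)x_k,\ x\Big),\qquad f_n(x)=f(x)-(x_n/n,0).$$
The inequality $f(x)\le(s,w)$ reads
$$\sum_k(|w_k-x_k|-x_k)+\sum_k x_k/k\le s.$$
Both series converge uniformly on $X$, so $f$ is $C$-lower semicontinuous, and likewise $f_n$. Taking $(s,w)=0$ shows that $0\in\min_C f(X)$. However, increasing the $n$th coordinate of $x$ by $\theta>0$ changes $f_n(x)$ by $\theta(-1,e_n)\in -C\setminus\{0\}$, where $e_n$ is the $n$th unit vector. Hence all minimum points of $f_n$ have norm $1$, and (1) fails.

## 4. Cones with Nonempty Interior

When $\operatorname{int}C\neq\emptyset$, stability is equivalent to (N) by Theorem 3.2. We use this throughout the section.

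**Lemma 4.1.** Let $\operatorname{int}C\ne\emptyset$.

(i) The sets $a+\operatorname{int}C$, with $a\notin -C$, cover $Y\setminus(-C)$.

(ii) If $(u_n)$ is inf-null and $H\subset Y\setminus(-C)$ is compact, then $u_n\notin H+C$ for all large $n$.

**Proof.** Fix $e\in\operatorname{int}C$. If $y\notin-C$, then $a=y-\varepsilon e\notin -C$ for small $\varepsilon>0$, which proves (i). Consequently, $H+C$ is contained in finitely many sets $a+C$ with $a\notin-C$. Each of these contains $u_n$ for only finitely many $n$. □

**Theorem 4.1.** Let $Y$ be separable, with $\dim Y\ge2$, and let $\operatorname{int}C\ne\emptyset$. The following statements are equivalent:

(i) $C$ is stable;

(ii) $S_C\subset F+C$ for some finite set $F\subset Y\setminus(-C)$;

(iii) $C$ has a bounded base $B$ which is covered by finitely many sets $a+\lambda B$, with $a\in Y$ and $\lambda>0$, none of which contains $B$;

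(iv) every $C$-lower semicontinuous function from a Baire space to $Y$ is norm continuous at each point of a dense $G_\delta$ set;

(v) every bounded $C$-lower semicontinuous function $f:[0,1]\to Y$ has a point of continuity.

**Proof.** (i) ⇒ (ii). By Lemma 4.1(i) and the Lindelöf property, there are $a_i\notin-C$, $i\ge1$, such that every $a\notin-C$ majorizes some $a_i$. If (ii) fails, choose
$$u_n\in S_C\setminus(\{a_1,\dots,a_n\}+C).$$
The inequalities $a_i\le a\le u_n$ force $n<i$. Hence $(u_n)$ is inf-null and (N) fails.

(ii) ⇒ (iii). For each $a\in F$, separation gives $p_a\in C^*$ with $\langle p_a,a\rangle=1$. The sum $p$ of these functionals is at least $1$ on $S_C$, so it defines a bounded base $B$.

Choose $0<\rho\le1/\|p\|$ such that $\langle p,a\rangle<1$ for all $a\in\rho F$. Every $u\in B$ satisfies $u\ge\rho u/\|u\|$, so $B\subset\rho F+C$. Therefore $B$ is covered by the sets
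$$\{y\in a+C:\langle p,y\rangle=1\}=a+\lambda_aB,\qquad \lambda_a=1-\langle p,a\rangle,\quad a\in\rho F.$$
Suppose that $B\subset a+\lambda_aB$. Since $B$ has finite positive diameter, $\lambda_a\ge1$. For $q\in C^*$, put $m=\inf_{u\in B}\langle q,u\rangle\ge0$. The inclusion gives $m\ge\langle q,a\rangle+\lambda_am$, so $\langle q,a\rangle\le0$. Thus $a\in-C$, a contradiction.

(iii) ⇒ (i). Let $p$ define $B$. If (N) fails, then $B$ contains an inf-null sequence, and one of the covering sets $a+\lambda B$ contains a subsequence of it. Hence $a\le0$ and $\langle p,a\rangle+\lambda=1$. Every $u\in B$ then satisfies $u-a\in C$ and $\langle p,u-a\rangle=\lambda$. So $B\subset a+\lambda B$, contrary to (iii).

(ii) ⇒ (iv). Let $f$ be $C$-lower semicontinuous on a Baire space $X$, let $D$ be countable and dense in $Y$, and fix $e\in\operatorname{int}C$. The boundary of a closed set is nowhere dense, so
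$$G=X\setminus\bigcup_{d\in D}\partial\big(f^{-1}(d-C)\big)$$
is a dense $G_\delta$ set.

Let $x\in G$ and $\eta>0$. Choose $\varepsilon\in\,]0,\eta[$ such that $\varepsilon e-\eta a\notin C$ for every $a\in F$. Choose also $d\in D$ with $f(x)\le d\le f(x)+\varepsilon e$. The point $x$ is interior to $f^{-1}(d-C)$ and lies outside the finitely many closed sets
$$f^{-1}(f(x)+\varepsilon e-\eta a-C),\quad a\in F.$$
Hence, for all $x'$ in a neighborhood of $x$,
$$u:=f(x)+\varepsilon e-f(x')\in C\setminus(\eta F+C).$$
If $\|u\|\ge\eta$, then $u\ge\eta u/\|u\|\in\eta F+C$, which is excluded. Therefore
$$\|f(x')-f(x)\|\le\eta(1+\|e\|).$$

(iv) ⇒ (v) is immediate.

(v) ⇒ (i). Suppose that $(u_n)$ is an inf-null sequence in $S_C$. Enumerate the rationals of $[0,1]$ as $(r_n)$, and set $f(r_n)=-u_n$ and $f=0$ elsewhere. The level set at $y$ is $[0,1]$ if $y\in C$ and is finite otherwise. So $f$ is bounded and $C$-lower semicontinuous, whereas $\|f(\cdot)\|$ is nowhere continuous. □

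**Remark 4.1.** Continuity at a point implies the strong lower $C$-semicontinuity of Ref. 1 at that point. For the stable cones of Theorem 4.1, the gap between the two semicontinuity notions, exhibited in Remark 4.1 of Ref. 1, is thus confined to a meager set.

From now on, $Y$ need not be separable.

**Theorem 4.2.** Let $Y$ be reflexive and let $\operatorname{int}C\ne\emptyset$. Then $C$ is stable iff it has a bounded base.

**Proof.** Suppose that $C$ has a bounded base and that $(u_n)$ is an inf-null sequence in $S_C$. We may assume that it converges weakly to some $u\in C$. The functional defining the base shows that $u\ne0$. By Lemma 4.1(i), there is $a\notin-C$ with $u\in a+\operatorname{int}C$.

The set $H_0=\{0\}$ does not meet $a+C$. Given a compact set $H_j$ not meeting $a+C$, we apply Lemma 4.1(ii) to $a-H_j$. We obtain $n_{j+1}$, larger than the indices already chosen, such that
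$$u_{n_{j+1}}\notin a-H_j+C.$$
The compact set
$$H_{j+1}=H_j+[0,1]\,u_{n_{j+1}}$$
does not meet $a+C$ either, since $\lambda u_{n_{j+1}}\le u_{n_{j+1}}$ for $\lambda\in[0,1]$. The union of the sets $H_j$ contains the convex hull of $(u_{n_j})$ and misses a neighborhood of $u$. This contradicts Mazur's theorem, so (N) holds.

Conversely, suppose that $C$ has no bounded base. By separation, $0$ lies in the closed convex hull of $S_C$. So $0$ is an extreme point, but not a denting point, of $A=\{u\in C:\|u\|\le1\}$. By Ref. 13, an extreme point of a closed bounded convex subset of a Banach space is denting if the identity of that set is weak-to-norm continuous there. Hence, for some $\eta>0$, the origin lies in the weak closure of $\{u\in A:\|u\|\ge\eta\}$. In a reflexive space, the weak closure of a bounded set consists of weak limits of sequences from that set. By Remark 2.1(ii), (N) fails. □

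To treat nonreflexive spaces, we consider epigraphs. Let $E$ be a Banach space and let $h:E\to[0,\infty]$ be sublinear and lower semicontinuous, with $h(0)=0$ and $h\ge c\|\cdot\|$ for some $c>0$. Then
$$C_h:=\{(t,v)\in\mathbb R\times E: h(v)\le t\}$$
is a closed, convex, and pointed cone, whose section $t=1$ is a bounded base. Its interior is nonempty when $h$ is finite and continuous.

**Lemma 4.2.** The cone $C_h$ fails (N) iff there is a sequence $(v_n)$ in $E$ such that $h(v_n)\le1$ and
$$\liminf_{n\to\infty}h(w+v_n)\ge h(w)+1,\quad\forall w\in E. \tag{3}$$

**Proof.** The inequality $-(s,w)\le(1,v_n)$ means $h(w+v_n)\le s+1$, and $-(s,w)\le0$ means $h(w)\le s$. So a sequence $(1,v_n)$ in the base is inf-null iff (3) holds. The assertion follows from Remark 2.1(iii). □

The norm of $E$ is octahedral (see Ref. 10) iff, for every finite set $W\subset E$ and every $\varepsilon>0$, there is a unit vector $v$ with
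$$\|w+v\|\ge\|w\|+1-\varepsilon,\quad\forall w\in W.$$

**Corollary 4.1.** If $E$ is separable, the cone $\{(t,v)\in\mathbb R\times E:\|v\|\le t\}$ is stable iff the norm of $E$ is not octahedral.

**Proof.** If (3) holds for $h=\|\cdot\|$, then $\|v_n\|\to1$, and the vectors $v_n/\|v_n\|$ show that the norm is octahedral. Conversely, applying octahedrality to the first $n$ terms of a dense sequence, with $\varepsilon=1/n$, produces a sequence satisfying (3). □

**Theorem 4.3.** Among the closed, convex, and pointed cones with nonempty interior in a Banach space $Y$:

(i) all those having a centrally symmetric bounded base are stable iff $Y$ contains no isomorphic copy of $l_1$;

(ii) all those having a bounded base are stable iff $Y$ is reflexive.

**Proof.** (i) We use the following result of Ref. 9 (Theorem 4.3 and the observation preceding it). A Banach space has an equivalent norm $h$ and a sequence $(v_n)$ satisfying $h(v_n)\le1$ and (3) iff it contains $l_1$. Note also that a closed hyperplane of $Y$ contains $l_1$ iff $Y$ does.

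If $Y$ contains $l_1$, write $Y=\mathbb R\times E$ and take such a norm $h$ on $E$. By Lemma 4.2, $C_h$ is not stable.

Conversely, suppose that $C$ is not stable and has a bounded base $B$, defined by $p$ and symmetric about $e$. Then $B-e$ is the unit ball of an equivalent norm $h$ on $E=\ker p$, and the isomorphism $(t,v)\mapsto te+v$ carries $C_h$ onto $C$. By Lemma 4.2 and the quoted result, $E$ contains $l_1$.

(ii) One implication is contained in Theorem 4.2. Let $Y=\mathbb R\times E$ be nonreflexive. By (i), we may assume that $E$ does not contain $l_1$.

By James's characterization of reflexivity (Ref. 14), there are $v_n\in E$ and $g_k\in E^*$, with $\|v_n\|\le1$ and $\|g_k\|\le2$, such that
$$\langle g_k,v_n\rangle=\begin{cases}1,&\text{if } k\le n,\\ 0,&\text{if } k>n.\end{cases} \tag{4}$$
By Rosenthal's $l_1$ theorem (Ref. 15), $(v_n)$ has a weakly Cauchy subsequence. Keeping the same indices in both sequences preserves (4), so we assume that $(v_n)$ is weakly Cauchy. A weak* cluster point of $(g_k)$ vanishes at every $v_n$. After subtracting it from each $g_k$, we still have (4), now with $\|g_k\|\le4$, and $0$ is a weak* cluster point of $(g_k)$.

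Let $Q$ be the set of all functionals
$$q=q_o+\sum_{k=1}^m\lambda_kg_k,\qquad \|q_o\|\le1,\quad\lambda_k\ge0,\quad m\ge1,$$
such that $\langle q,v_n\rangle\le1$ for every $n$. It contains the unit ball of $E^*$. Evaluation at $v_m$ gives $\sum_k\lambda_k\le2$, so $\|q\|\le9$. Thus the sublinear function
$$h(v):=\sup_{q\in Q}\langle q,v\rangle$$
satisfies $\|v\|\le h(v)\le9\|v\|$ and $h(v_n)\le1$. In particular, $C_h$ has nonempty interior and a bounded base. It remains to verify (3).

Fix $w\in E$ and $q\in Q$, and set
$$\alpha=\lim_{n\to\infty}\langle q,v_n\rangle,\qquad\alpha_k=\sup_{n\ge k}\langle q,v_n\rangle\le1.$$
By (4), $q+(1-\alpha_k)g_k\in Q$ for every $k$. Hence
$$\liminf_{n\to\infty}h(w+v_n)\ge\langle q,w\rangle+(1-\alpha_k)\langle g_k,w\rangle+\alpha+1-\alpha_k.$$
Let $k\to\infty$ along a subsequence for which $\langle g_k,w\rangle\to0$. Since $\alpha_k\to\alpha$, the right-hand side tends to $\langle q,w\rangle+1$. Taking the supremum over $q\in Q$ gives (3). □

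**Remark 4.2.**

(i) The epigraph of the norm of $E$ is stable when $E$ is reflexive or $E=c_0$, by Theorem 4.3(i). It is also stable for $E=l_\infty$, since (3) with $w=\pm2e_1$ would force the first coordinate of $v_n$ to tend both to $1$ and to $-1$. It is not stable for $l_1$, $C[0,1]$, or $L_\infty[0,1]$. In these spaces, (3) is satisfied by the unit vectors, by $\sin nt$, and by the Rademacher functions, respectively.

(ii) Theorem 4.2 fails if the cone is only assumed to be generating. On $E=l_2$, let
$$h(v)=\|v^+\|_1+\|v^-\|_2.$$
The cone $C_h$ has a bounded base. It is generating, because it contains $(t,-v)$ whenever $v\ge0$ and $t\ge\|v\|_2$. Since $h(w+e_n)\to h(w)+1$ for every $w\in l_2$, it is not stable.

(iii) A stable cone may nevertheless have empty interior. An example is the generating cone
$$C=\{(\alpha,\beta,v)\in\mathbb R^2\times l_2:\ \alpha,\beta\ge0,\ v\ge0,\ \|v\|\le\alpha+\beta\}.$$
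An element of $C$ with $\alpha\ge\delta>0$ majorizes $(\delta,-\delta,0)\notin-C$. So $\alpha_n\to0$ along every inf-null sequence. Likewise $\beta_n\to0$, and (N) follows.

(iv) Separability cannot be dropped from Theorem 4.1: there is a stable cone with nonempty interior and no bounded base.

Let $Z$ be the $l_1$-sum of the spaces $l_\infty^m$, $m\ge1$. This is a Banach lattice in which weakly null sequences are norm null. Let $\Gamma$ be the positive part of the unit ball of $Z^*$. In $Y=\mathbb R\times Z\times l_1(\Gamma)$, consider
$$C=\{(t,z,w):\ t+\langle s,z\rangle\ge\max\{\|w\|_1,\,2w_s\},\ \forall s\in\Gamma\}.$$
This cone is closed, convex, and pointed, and $(1,0,0)$ is an interior point. It contains $\{0\}\times Z_+\times\{0\}$. The average of the coordinate vectors of $l_\infty^m$ has norm $1/m$, so $C$ has no bounded base.

To verify (N), put
$$q_s(t,z,w)=t+\langle s,z\rangle-2w_s,\quad s\in\Gamma,$$
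which is nonnegative on $C$. If $u\in C$ and $q_s(u)\ge\delta>0$, then
$$u+(\delta,0,\delta e_s)\in C,\quad\text{while}\quad(\delta,0,\delta e_s)\notin C.$$
Hence every inf-null sequence $u_n=(t_n,z_n,w^n)$ satisfies $q_s(u_n)\to0$ for all $s\in\Gamma$.

The supports of the $w^n$ have a countable union. Given $s\in\Gamma\setminus\{0\}$, we can therefore choose two distinct values $r\in\,]0,1]$ for which $rs$ lies outside this union. For both of them,
$$t_n+r\langle s,z_n\rangle\to0.$$
Thus $t_n\to0$ and $\langle s,z_n\rangle\to0$. Since $\Gamma$ spans $Z^*$, the sequence $(z_n)$ is weakly null, hence norm null. Finally, the constraint for $s=0$ gives $\|w^n\|_1\le t_n\to0$.

## References

1. OPPEZZI, P., and ROSSI, A. M., *Existence and Convergence of Pareto Minima*, Journal of Optimization Theory and Applications, Vol. 128, pp. 653–664, 2006.
2. CORLEY, H. W., *An Existence Result for Maximizations with Respect to Cones*, Journal of Optimization Theory and Applications, Vol. 31, pp. 277–281, 1980.
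3. ATTOUCH, H., and RIAHI, H., *Stability Results for Ekeland's ε-Variational Principle and Cone Extremal Solutions*, Mathematics of Operations Research, Vol. 18, pp. 173–201, 1993.
4. MIGLIERINA, E., and MOLHO, E., *Convergence of Minimal Sets in Convex Vector Optimization*, SIAM Journal on Optimization, Vol. 15, pp. 513–526, 2005.
5. OPPEZZI, P., and ROSSI, A. M., *A Convergence for Vector Valued Functions*, Optimization, Vol. 57, pp. 435–448, 2008.
6. OPPEZZI, P., and ROSSI, A. M., *A Convergence for Infinite Dimensional Vector Valued Functions*, Journal of Global Optimization, Vol. 42, pp. 577–586, 2008.
7. BEDNARCZUK, E. M., *A Note on Lower Semicontinuity of Minimal Points*, Nonlinear Analysis, Vol. 50, pp. 285–297, 2002.
8. HAN, Y., *Cone Sequential Compactness, Weak Minimal Point Sets, and Applications to Set Optimization Problems*, Preprint, arXiv:2612.31957, 2026.
9. KADETS, V., SHEPELSKA, V., and WERNER, D., *Thickness of the Unit Sphere, $\ell_1$-Types, and the Almost Daugavet Property*, Houston Journal of Mathematics, Vol. 37, pp. 867–878, 2011 (numbering as in arXiv:0902.4503).
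10. GODEFROY, G., *Metric Characterization of First Baire Class Linear Forms and Octahedral Norms*, Studia Mathematica, Vol. 95, pp. 1–15, 1989.
11. DANIILIDIS, A., GARRIDO, M. I., JARAMILLO, J. A., and TAPIA-GARCÍA, S., *Horofunction Extension and Metric Compactifications*, Transactions of the American Mathematical Society, Series B, Vol. 12, pp. 1130–1155, 2025.
12. ANDÔ, T., *On Fundamental Properties of a Banach Space with a Cone*, Pacific Journal of Mathematics, Vol. 12, pp. 1163–1169, 1962.
13. LIN, B. L., LIN, P. K., and TROYANSKI, S. L., *Characterizations of Denting Points*, Proceedings of the American Mathematical Society, Vol. 102, pp. 526–528, 1988.
14. JAMES, R. C., *Weak Compactness and Reflexivity*, Israel Journal of Mathematics, Vol. 2, pp. 101–119, 1964.
15. ROSENTHAL, H. P., *A Characterization of Banach Spaces Containing $l^1$*, Proceedings of the National Academy of Sciences of the USA, Vol. 71, pp. 2411–2413, 1974.
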